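# Beyond Bregman Barycenters: Annealing Paths and Dually Flat Finsler Metrics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brekelmans and Nielsen proved that a quasi-arithmetic annealing path minimizes the expected rho-tau Bregman divergence to its endpoints. We extend their theorem to the largest possible class of continuous losses. The losses with this property that are continuously differentiable in the second argument correspond bijectively to reversible, possibly degenerate, dually flat Finsler metrics, and all others are limits of these. Bregman divergences form the Riemannian subclass. We also determine exactly which sets of mixture weights force a loss to be Bregman. One fixed weight vector on three inputs suffices on a whole vector space, without differentiability. Two inputs never suffice in dimension at least two. On the real line, they suffice precisely when the log-odds of the annealing schedule lie in no lattice.

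**Keywords:** Bregman divergence · quasi-arithmetic means · annealing paths · barycenters · Finsler metrics

## 1 Introduction

Annealed importance sampling [14] and related Monte Carlo methods move from a tractable density $\tilde\pi_0$ to an unnormalized target $\tilde\pi_1$ through intermediate densities. A common choice is to interpolate linearly after applying a monotonic representation function $\rho$,

$$\rho(\tilde\pi_\beta)=(1-\beta)\,\rho(\tilde\pi_0)+\beta\,\rho(\tilde\pi_1).\tag{1}$$

Taking $\rho=\log$ gives the geometric path, and $\rho(u)=\log_q u=(u^{1-q}-1)/(1-q)$ gives the $q$-paths of Masrani et al. [13]. Both paths have variational representations [11, 13] of the form

$$\tilde\pi_\beta=\operatorname*{arg\,min}_{\tilde\pi}\ (1-\beta)\,D[\tilde\pi_0:\tilde\pi]+\beta\,D[\tilde\pi_1:\tilde\pi].\tag{2}$$

Building on Banerjee et al. [4], Brekelmans and Nielsen [6, Thm. 1] unified these observations using the rho-tau Bregman divergences of Zhang [19]. For any such divergence and finitely many inputs, they showed that (i) the quasi-arithmetic mean is the minimizer, (ii) the minimum is a Jensen gap, and (iii) the excess loss of any other point is again the divergence.

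The known converses suggest that no other divergence can work. Savage [16] and Banerjee, Guo and Wang [3] characterize Bregman losses by the optimality of the mean for all input distributions. Abernethy and Frongillo [1] and Frongillo and Kash [10] weaken the regularity assumptions. More recently, Chodrow [7] characterized Bregman divergences by property (ii) for arbitrary weighted data, and Heskes [12] characterized rho-tau divergences by a bias-variance decomposition in both arguments. Tsuchida and Nielsen [18] develop the direct statements in Hilbert spaces. An annealing path, however, involves only two inputs, and an algorithm visits only the weights in its schedule. The converses above leave open which losses satisfy (2).

Our main result, Thm. 1, answers this question. Write $x$ and $z$ for the $\rho$-representations of two densities. A loss that is continuously differentiable in its second argument is minimized along every path (1) if and only if

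$$D(x,z)=\int_0^1(1-t)\,\|x-z\|^2_{z+t(x-z)}\,dt\tag{3}$$

for a dually flat field of seminorms $\|\cdot\|_z$. When $\|v\|_z^2=\langle v,\nabla^2F(z)v\rangle$, this is Taylor's formula for the Bregman divergence of $F$. In general the seminorms need not come from inner products. The theorem also treats merely continuous losses, restricted schedules, and any number of inputs. Thm. 2 then identifies exactly the sets of weights for which the Bregman characterization of [3] remains true. Thm. 3 shows that the original forms of (ii) and (iii) single out the Bregman subclass.

Several ingredients have precedents. Dually flat Finsler metrics, and the Finsler metric induced by a divergence, were studied by Shen [17]. To our knowledge, their equivalence with (2) is new. Recovering a divergence from its gradient follows the approach of Ay and Amari [2]. The scalar converse with all two-point weights goes back to [3, 16], and it is folklore that a squared norm satisfies (2). The difference between two and three observations is familiar from Gauss-type characterizations of location families [9]. Describing continuous solutions as limits of smooth ones follows Pogorelov's treatment of Hilbert's fourth problem [15].

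*Notation.* Sample points are denoted by $\omega$, and $x,y,z$ denote $\rho$-representations of densities. We write $|\cdot|$ for the Euclidean norm and $\nabla_2D$ for the gradient of $D$ in its second argument.

## 2 Barycentric Losses under Monotonic Embedding

We first formulate the minimization property for a prescribed set of weights, and then introduce the losses that will turn out to have it.

### 2.1 Quasi-Arithmetic Means and Schedules

Consider a family of densities closed under quasi-arithmetic means. Its image $C$ under $\tilde\pi\mapsto\rho\circ\tilde\pi$ is convex, and quasi-arithmetic means become arithmetic means in $C$. Unless stated otherwise, $C$ is a nonempty open convex subset of $\mathbb R^d$ with $d\ge1$. Cor. 1 treats nonparametric families.

A *loss* is a continuous function $D:C\times C\to\mathbb R$ with $D(x,x)=0$. It is *regular* if $\nabla_2D$ exists and is continuous on $C\times C$. It is *Bregman* if

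$$D(x,z)=B_F(x,z):=F(x)-F(z)-F'(z;x-z)$$

for a convex $F$ whose one-sided derivative $F'(z;x-z)$ is finite and affine in $x$. Since we work in $\rho$-coordinates, this includes the rho-tau divergences of [6].

A *weight vector* $\boldsymbol\beta=(\beta_1,\dots,\beta_N)$ has $N\ge2$ positive entries summing to one. For inputs $x_1,\dots,x_N\in C$, put

$$m=\sum_i\beta_ix_i,\qquad J(z)=\sum_i\beta_iD(x_i,z).$$

Let $W$ be a nonempty set of weight vectors, possibly of different lengths. We call $D$ *$W$-barycentric* if $J(m)\le J(z)$ for all $\boldsymbol\beta\in W$, all inputs and all $z\in C$. We add *strictly* if equality forces $z=m$. Taking equal inputs shows that a barycentric loss is nonnegative.

A *schedule* is a set $W$ consisting of pairs $(1-\beta,\beta)$. It is a *lattice schedule* if all its log-odds $\log\frac{\beta}{1-\beta}$ lie in $h\mathbb Z$ for some $h>0$. The full schedule $\beta\in(0,1)$ is non-lattice. We write $W_{1/2}=\{(\frac12,\frac12)\}$.

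Finally, let $b(W)$ be the infimum of all entries of vectors in $W$. We say that $W$ *covers* $C$ if $C$ is a whole affine space or $b(W)=0$. For open $C$, this ensures that every pair $(x,z)$ occurs as an input and a mean. The full schedule covers every $C$.

### 2.2 Dually Flat Kernels

**Definition 1.** Let $K:C\times\mathbb R^d\to\mathbb R$ satisfy $K(z,0)=0$ and have a jointly continuous gradient $P(z,v)=\nabla_vK(z,v)$. We call $K$ a *$W$-kernel* if

- **(K1)** $K(z,\cdot)$ is convex for every $z$;
- **(K2)** $\partial_{z_i}P_j=\partial_{z_j}P_i$ for all $i,j$, as distributions on $C\times\mathbb R^d$;
- **(K3)** $\sum_i\beta_iP(z,v_i)=0$ whenever $\boldsymbol\beta\in W$ and $\sum_i\beta_iv_i=0$.

The loss generated by $K$ is

$$D_K(x,z)=\int_0^1\langle P(x-sv,\,sv),\,v\rangle\,ds,\qquad v=x-z.\tag{4}$$

Condition (K3) can be solved explicitly, as we show in App. A.

**Lemma 1.** *Assume (K1).*

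1. *For a schedule, (K3) holds if and only if $K(z,\lambda v)=\lambda^2K(z,v)$ for every $\lambda=-\beta/(1-\beta)$ with $(1-\beta,\beta)\in W$.*
2. *For a non-lattice schedule, (K3) holds if and only if $K(z,v)=\frac12\|v\|_z^2$ for seminorms $\|\cdot\|_z$.*
3. *If $W$ contains a vector with $N\ge3$, (K3) holds if and only if each $K(z,\cdot)$ is a quadratic form.*

In case 2, Euler's identity turns (4) into (3). If $K$ is also smooth for $v\ne0$, then (K2) is equivalent to

$$\sum_k v_k\,\partial_{z_k}\partial_{v_l}K=2\,\partial_{z_l}K,\tag{5}$$

the equation of a dually flat Finsler metric [17]. Indeed, contracting (K2) with $v$ gives (5). Conversely, (5) gives $3\,\partial_{z_l}K=\partial_{v_l}\langle v,\nabla_zK\rangle$, whose derivative in $v_k$ is symmetric in $k$ and $l$.

**Example 1 (Hessian Kernels).** For a convex $F\in C^2$, the function $K(z,v)=\frac12\langle v,\nabla^2F(z)v\rangle$ is a $W$-kernel for every $W$, and $D_K=B_F$.

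## 3 Main Result

The three parts of our theorem correspond to those of [6, Thm. 1].

**Theorem 1 (Classification of Barycentric Losses).** *Suppose that $W$ covers $C$.*

*(i) The map $K\mapsto D_K$ is a bijection from $W$-kernels onto regular $W$-barycentric losses, and*

$$\nabla_2D_K(x,z)=-P(z,x-z).\tag{6}$$

*If every $K(z,\cdot)$ is strictly convex, the mean is the unique minimizer. An arbitrary loss is $W$-barycentric if and only if it is a locally uniform limit of losses $D_{K_n}$, where the $K_n$ are $W$-kernels on open convex sets $C_n$ increasing to $C$.*

*(ii) Let $K=\frac12\|v\|_z^2$ be a $W$-kernel. For endpoints $x_0,x_1$ with weights $(1-\beta,\beta)$, put $x_t=(1-t)x_0+tx_1$ and choose $\varphi$ with $\varphi''(t)=\|x_1-x_0\|_{x_t}^2$. The minimum is a Jensen gap along the path,*

$$J(m)=(1-\beta)\varphi(0)+\beta\varphi(1)-\varphi(\beta).\tag{7}$$

*(iii) For any $W$-kernel and $\boldsymbol\beta\in W$, put $\delta=z-m$ and $z_s=m+s\delta$. The excess loss is*

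$$J(z)-J(m)=\beta_1\int_0^1\Big\langle P\big(z_s,\,x_1-z_s+\tfrac{s}{\beta_1}\delta\big)-P(z_s,\,x_1-z_s),\ \delta\Big\rangle\,ds.\tag{8}$$

*For a quadratic kernel, this equals $D_K(m,z)$.*

The proof is in App. B. We can now decide when minimization by the mean characterizes Bregman divergences.

**Theorem 2 (Weights that Force a Bregman Divergence).** *Every $W$-barycentric loss on $C$ is Bregman if and only if $W$ covers $C$ and one of the following holds:*

- *(a) $W$ contains a weight vector with $N\ge3$;*
- *(b) $d=1$ and $W$ is a non-lattice schedule.*

*In every other case there is a regular, strictly $W$-barycentric loss that is not Bregman.*

For instance, a continuous loss on $\mathbb R^d$ is Bregman as soon as the centroid of every three equally weighted points is a minimizer. Table 1 summarizes the two theorems.

| Weights | Form of $K(z,\cdot)$ | Bregman forced? |
|---|---|---|
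| Midpoint only | even | no |
| Other lattice schedules | 2-homogeneous under a discrete group of dilations | no |
| Non-lattice schedules | half a squared seminorm | exactly when $d=1$ |
| Some vector with $N\ge3$ | quadratic form | yes |

*Table 1. The classification when $W$ covers $C$.*

The next result explains why the additional losses do not appear in the usual setting of information geometry.

**Theorem 3 (The Bregman Subclass).** *Suppose that $W$ covers $C$ and $D$ is a $W$-barycentric loss. Each of the following conditions implies that $D$ is Bregman.*

- *(a) $W\ne W_{1/2}$, and $D(z+v,z)=\frac12g_z(v)+o(|v|^2)$ locally uniformly in $z$, for quadratic forms $g_z$.*
- *(b) There is a continuous $F$ with $J(m)=\sum_i\beta_iF(x_i)-F(m)$ for all $\boldsymbol\beta\in W$ and all inputs.*
- *(c) $J(z)-J(m)=D(m,z)$ for all $\boldsymbol\beta\in W$, all inputs and all $z$.*

By (a), for a loss on $\mathbb R^d$ that induces a Riemannian metric, a single weight $\beta\ne\frac12$ in (2) already forces the Bregman form. The loss $|x-z|^2+|x-z|^4$ shows that $\beta=\frac12$ must be excluded. Parts (b) and (c) are counterparts of [7] and [12] for restricted weights, with minimality assumed and $\rho$ given.

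We now return to nonparametric families. For a convex subset $C$ of any real vector space, define its *sections* to be its finite-dimensional affine subspaces if $C$ is an affine space, and the relative interiors of polytopes in $C$ otherwise.

**Corollary 1 (Nonparametric Families).** *Let $W$ cover such a set $C$. Suppose that $D$ vanishes on the diagonal and is continuous on $Q\times Q$ for every polytope $Q\subset C$. Then $D$ is $W$-barycentric if and only if its restriction to every section is a limit as in Thm. 1(i). If $W$ contains a vector with $N\ge3$, this holds if and only if $D$ is Bregman on $C$.*

Thms. 2 and 3 and Cor. 1 are proved in App. C.

## 4 Annealing Paths and Non-Bregman Divergences

We give two families of non-Bregman variational representations, and then apply the converse to the decomposable divergences of [6].

### 4.1 Finsler Representations

**Example 2 ($q$-Paths and the Matusita Distance).** A kernel independent of $z$ satisfies (K2) automatically, and $D_K(x,z)=K(x-z)$. Take $0<q<1$, $\rho=\log_q$ and $p=1/(1-q)$. The squared $L^p$ norm gives, up to a constant factor,

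$$D[\tilde\pi_a:\tilde\pi_b]=\Big(\int\big|\tilde\pi_a^{1/p}-\tilde\pi_b^{1/p}\big|^p\,d\omega\Big)^{2/p}.$$

The $q$-path is the unique minimizer in (2). The integral is the $f$-divergence generated by $|1-t^{1/p}|^p$, so $D$ obeys the data processing inequality. In dimension at least two it is Bregman only for $q=\frac12$. Its Finsler metric is the $L^p$-Fisher–Rao metric, whose geodesics Bauer et al. [5] identified with $\alpha$-geodesics.

**Example 3 (A Position-Dependent Metric).** The classification contains more than sums of Bregman divergences and squared norms. Let $C=\mathbb R^d$ with $d\ge2$, as for the geometric path on a finite sample space. Put $F(z)=|z|^2+|z|^4$ and $H(v)=v_1^5/|v|^2$, with $H(0)=0$, and define

$$K(z,v)=\tfrac12\langle v,\nabla^2F(z)v\rangle+\varepsilon\langle z,\nabla H(v)\rangle.$$

This function is even and 2-homogeneous in $v$. Its gradient $P=\nabla^2F(z)v+\varepsilon\nabla^2H(v)z$ is continuous and satisfies (K2). The third derivative of $H$ has norm at most some $M$ on $v\ne0$. Hence $\nabla_v^2K\succeq(2+4|z|^2-\varepsilon M|z|)I\succ0$ there, provided $0<\varepsilon\le4/M$. By Thm. 1,

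$$D_K(x,z)=B_F(x,z)+\varepsilon\big(\langle z,\nabla H(x-z)\rangle+H(x-z)\big)$$

is strictly barycentric for the full schedule. Since $H$ is not a polynomial, $K(z,\cdot)-K(0,\cdot)$ fails to be quadratic for some $z$. Thus $K$ is not a Hessian kernel plus a fixed squared norm.

### 4.2 Decomposable Divergences and Finite Schedules

**Example 4 (A Converse for Rho-Tau Divergences).** Let the range of $\rho$ be an open interval $I$, let $e$ be a loss on $I$, and suppose that

$$D(x,z)=\int e\big(x(\omega),z(\omega)\big)\,d\omega$$

is finite on $C\times C$. Assume that $C$ contains all $I$-valued functions that are constant on a fixed set $S$ of finite positive measure and agree with a fixed function outside $S$. On these functions $D$ is a positive multiple of $e$. Therefore $D$ is $W$-barycentric only if $e$ is, and the converse follows by integration.

If $W$ is a non-lattice schedule covering $I$, Thm. 2 gives $e(s,t)=f(s)-f(t)-f'(t)(s-t)$ with $f$ convex. The rho-tau divergences are then the only decomposable solutions.

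**Example 5 (Uniform Schedules).** For the geometric path, $I=\mathbb R$, so every schedule covers $I$. *The schedule $\beta=1/T,\dots,(T-1)/T$ forces $e$ to be Bregman exactly when $T\ge5$.*

For $T=2,3,4$, the odds are $\{1\}$, $\{\frac12,2\}$ and $\{\frac13,1,3\}$, which give lattice schedules. For $T\ge5$, the odds include $T-1$ and $(T-2)/2$, both larger than one. A lattice relation would give $2^k(T-1)^j=(T-2)^k$ for positive integers $j,k$. This is impossible because $T-1$ and $T-2$ are coprime.

Continuity cannot simply be dropped here. If $a:\mathbb R\to\mathbb R$ is additive and discontinuous, then $(a(s)-a(t))^2$ is minimized by the mean for all rational weights.

## 5 Conclusion and Discussion

We have identified all continuous losses for which a quasi-arithmetic annealing path is a path of barycenters. The property rests on dual flatness and on convexity in the tangent variable. A third input is what forces the metric to come from an inner product.

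Two questions remain. Rho-tau divergences and squared norms have quasi-arithmetic two-point barycenters in both arguments, and we do not know all losses with this two-sided property. It would also be useful to know whether the gap (7) for non-quadratic metrics helps in choosing annealing schedules.

---

**Summary of Appendix.** App. A proves Lemma 1 and records two standard lemmas. App. B proves the classification, first for regular losses and then by smoothing. App. C derives the remaining results.

## A Preliminary Lemmas

Let $\Lambda$ be the set of numbers $-\beta_i/(1-\beta_i)$, where $\beta_i$ runs over all entries of vectors in $W$. Taking $v_i=v$ and all other $v_j=\lambda v$ in (K3) gives

$$P(z,\lambda v)=\lambda P(z,v)\qquad(\lambda\in\Lambda).\tag{9}$$

**Proof of Lemma 1.** We suppress $z$.

(1) For pairs, (K3) is exactly (9). Since $K(0)=0$, this is equivalent to $K(\lambda v)=\lambda^2K(v)$.

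(2) The nonzero $\lambda$ with $K(\lambda\,\cdot)=\lambda^2K$ form a closed multiplicative group. Under (K3), it contains a negative number and the squares of all the odds. For a non-lattice schedule these squares generate a dense subgroup of $(0,\infty)$, so the group is $\mathbb R\setminus\{0\}$. Being even and convex, $K$ is nonnegative. Thus $\sqrt{2K}$ is absolutely homogeneous with convex sublevel sets, and is a seminorm. The converse follows from (1).

(3) Put $f_i(w)=\beta_iP(w/\beta_i)$ for a weight vector with $N\ge3$. Condition (K3) gives $P(0)=0$, and $\sum_if_i(w_i)=0$ whenever $\sum_iw_i=0$. Hence $f_1(w)=-f_3(-w)=f_2(w)$, and

$$f_1(w+w')=-f_3(-w-w')=f_1(w)+f_2(w')=f_1(w)+f_1(w').$$

By continuity $P$ is linear, so $K$ is quadratic. The converse is immediate. ∎

We say that $D$ has *affine differences* if $D(\cdot,z')-D(\cdot,z)$ is affine for all $z,z'$. This property passes to pointwise limits.

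**Lemma 2.** *Let $C$ be any convex set. Suppose that $D\ge0$ vanishes on the diagonal and is continuous on $Q\times Q$ for each polytope $Q\subset C$. Then $D$ is Bregman if and only if it has affine differences. In that case $J(z)-J(m)=D(m,z)$ for all weights and inputs.*

*Proof.* Bregman losses have affine differences by definition. Conversely, fix $z_*$ and put $F=D(\cdot,z_*)$. Then

$$D(x,z)=F(x)-F(z)-\ell_z(x),$$

where $\ell_z$ is affine and $\ell_z(z)=0$. Since $D\ge0$, the function $F=\max_z(F(z)+\ell_z)$ is convex. For $z_t=z+t(x-z)$ with $0<t<1$, the inequalities $D(z_t,z)\ge0$ and $D(z,z_t)\ge0$ give

$$\ell_z(x)\le\frac{F(z_t)-F(z)}{t}\le\frac{\ell_{z_t}(x)}{1-t}.$$

As $t\to0$, we have $\ell_{z_t}(x)=F(x)-F(z_t)-D(x,z_t)\to\ell_z(x)$. Thus $\ell_z(x)=F'(z;x-z)$. The last claim follows by averaging the affine function $D(\cdot,z)-D(\cdot,m)$ over the inputs. ∎

**Lemma 3.** *Let $X(p,u)\in\mathbb R^d$ be continuous on $U'\times U$, with $U'$ open and $U\subset\mathbb R^d$ open and convex. If $\partial_{u_i}X_j=\partial_{u_j}X_i$ as distributions, then each $X(p,\cdot)$ is the gradient of a $C^1$ function.*

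*Proof.* Fix $p$ and a triangle in $U$, and mollify $X$ in both variables. By Stokes' theorem, the mollified field has zero integral around the triangle. The same holds for $X(p,\cdot)$ by locally uniform convergence. Integration along segments from a base point then defines a potential. ∎

## B Proof of Theorem 1

### B.1 From Kernels to Losses

For a continuous field $P(z,v)$, define the distributions

$$R^z_{ij}=\partial_{z_i}P_j-\partial_{z_j}P_i,\qquad R^v_{ij}=\partial_{v_i}P_j-\partial_{v_j}P_i.$$

Under the linear substitution $v=x-z$, the curl of $P(z,x-z)$ in $z$, at fixed $x$, is $R^z-R^v$.

Let $K$ be a $W$-kernel. Then $R^z=0$ by (K2), and $R^v=0$ because $P=\nabla_vK$. By Lemma 3, the field $z\mapsto-P(z,x-z)$ has a potential vanishing at $z=x$. Integrating from $x$ to $z$ shows that this potential is (4). This proves (6), and $D_K$ is a regular loss.

**(iii) and minimality.** By (6),

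$$\frac{d}{ds}J(z_s)=-\sum_i\beta_i\langle P(z_s,x_i-z_s),\delta\rangle.$$

The vectors $v_1=x_1-z_s+s\delta/\beta_1$ and $v_i=x_i-z_s$ for $i\ge2$ have weighted sum zero. So (K3) replaces $-\sum_{i\ge2}\beta_iP(z_s,v_i)$ by $\beta_1P(z_s,v_1)$, and integration gives (8).

The integrand in (8) is nonnegative by (K1). Under strict convexity it is positive when $s>0$ and $\delta\ne0$. Thus $D_K$ is $W$-barycentric, and strictly so in that case. If $P$ is linear in $v$, then (8) equals $\int_0^1\langle P(z_s,s\delta),\delta\rangle\,ds=D_K(m,z)$.

**(ii).** By (3) and Taylor's formula,

$$D_K(x_t,x_s)=(t-s)^2\int_0^1(1-u)\,\varphi''(s+u(t-s))\,du=\varphi(t)-\varphi(s)-\varphi'(s)(t-s).$$

Set $s=\beta$ and average over $t\in\{0,1\}$ with weights $(1-\beta,\beta)$. The linear terms cancel, giving (7).

### B.2 From Regular Losses to Kernels

Fix an entry $\beta\le\frac12$ of a vector in $W$, with $\beta<\frac12$ unless $W=W_{1/2}$. Put $\kappa=-\beta/(1-\beta)\in[-1,0)$. Since $W$ covers $C$, either $C=\mathbb R^d$ or $|\kappa|<1$. Let

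$$U_0=\{(z,v):z\in C,\ |v|<\operatorname{dist}(z,\partial C)\},$$

where the distance is infinite if $C=\mathbb R^d$.

The loss $D_K$ determines $P$ on $U_0$ by (6), and then everywhere by (9). Hence $K\mapsto D_K$ is injective. To prove surjectivity, let $D$ be regular and $W$-barycentric, and put $P^0(z,v)=-\nabla_2D(z+v,z)$.

**Step 1: extension and (K3).** The condition $\nabla J(m)=0$ says that $P^0$ satisfies (K3) whenever all $z+v_i$ lie in $C$. In particular, $P^0$ satisfies (9) whenever $z+v$ and $z+\lambda v$ lie in $C$.

If $C=\mathbb R^d$, put $P=P^0$. Otherwise define

$$P(z,v)=\kappa^{-n}P^0(z,\kappa^nv),$$

where $n\ge0$ is any integer with $(z,\kappa^nv)\in U_0$. The value does not depend on $n$. Thus $P$ is continuous on $C\times\mathbb R^d$ and equals $P^0$ on $U_0$. It satisfies (K3) everywhere, as we see by multiplying all $v_i$ by a common power of $\kappa$.

In this second case, suppose that $z+v,\,z+\lambda v\in C$ for some $\lambda\in\Lambda$. We may assume $|\lambda|<1$, since otherwise convexity allows us to replace $\lambda$ by $\kappa$. All the points $z+\lambda^nv$ lie on the segment joining $z+v$ and $z+\lambda v$. For large $n$,

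$$P^0(z,v)=\lambda^{-n}P^0(z,\lambda^nv)=\lambda^{-n}P(z,\lambda^nv)=P(z,v).\tag{10}$$

Because $b(W)=0$, a suitable $\lambda$ exists whenever $z+v\in C$. So $P$ extends $P^0$.

**Step 2: both curls vanish.** On $U_0$, the field $P(z,x-z)=-\nabla_2D(x,z)$ is a gradient in $z$. Therefore $R^z=R^v$ on $U_0$.

The two sides scale differently. Let $\sigma(z,v)=(z,\kappa v)$. Differentiating $P\circ\sigma=\kappa P$ in $z$ and in $v$ gives

$$R^z\circ\sigma=\kappa R^z,\qquad R^v\circ\sigma=R^v,\tag{11}$$

where composition means pullback of distributions. Since $\sigma(U_0)\subset U_0$, on $U_0$ we obtain

$$R^v=R^v\circ\sigma=R^z\circ\sigma=\kappa R^z=\kappa R^v.$$

As $\kappa\ne1$, both curls vanish on $U_0$. By (11), they vanish on $\bigcup_n\sigma^{-n}(U_0)=C\times\mathbb R^d$. This proves (K2). By Lemma 3, $P=\nabla_vK$ for $K(z,v)=\int_0^1\langle P(z,tv),v\rangle\,dt$.

**Step 3: convexity.** Making all inputs but one equal shows that $D$ is barycentric for the pair of weights $(\beta,1-\beta)$. Fix $(z,v)$ and $(z,v+\delta)$ in $U_0$. For large $n$ and $0\le k\le n$, the points

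$$z'=z+\tfrac{\beta}{n}\delta,\qquad x_k=z+v+\tfrac kn\delta,\qquad y_k=z+\kappa(x_k-z)$$

lie in $C$. The pair $(x_k,y_k)$ has weighted mean $z$, while $(x_{k+1},y_k)$ has weighted mean $z'$. With $\Delta=D(\cdot,z')-D(\cdot,z)$, minimality at these two means gives

$$\beta\Delta(x_{k+1})+(1-\beta)\Delta(y_k)\le0\le\beta\Delta(x_k)+(1-\beta)\Delta(y_k).$$

Hence $\Delta(x_{k+1})\le\Delta(x_k)$ for each $k<n$, and so $\Delta(z+v+\delta)\le\Delta(z+v)$. Multiplying by $n/\beta$ and letting $n\to\infty$ yields

$$\langle P(z,v+\delta)-P(z,v),\delta\rangle\ge0.$$

Rescaling by powers of $\kappa$ extends this to all $v$ and $\delta$, which proves (K1).

Thus $K$ is a $W$-kernel. The losses $D$ and $D_K$ have the same gradient in the second argument and vanish on the diagonal, so they are equal.

**Remark (Finite Schedules for $q$-Paths).** Suppose that $W\ne W_{1/2}$ does not cover $C$. The construction of $K$ and identity (10) remain valid. If $(x,z)$ occurs as an input and a mean, so does $(x,x-s(x-z))$ for $0\le s\le1$, by contracting the other inputs toward $x$. Integrating (10) therefore shows that a regular $W$-barycentric loss still equals $D_K$ on every such pair.

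### B.3 Continuous Losses

The barycentric inequality passes to limits. For the converse, let $D$ be a $W$-barycentric loss. By App. B.2, it suffices to approximate $D$ locally uniformly by regular $W$-barycentric losses on open convex sets $C_n\uparrow C$ that are covered by $W$.

**Case $W\ne W_{1/2}$.** If $C=\mathbb R^d$, take $C_n=C$. Otherwise, take an increasing exhaustion by open convex sets with compact closure in $C$. In both cases $W$ covers $C_n$.

Choose smooth compactly supported probability densities $\eta_n(A,a)$ on $\mathbb R^{d\times d}\times\mathbb R^d$ whose supports shrink to $(I,0)$, with $A\overline{C_n}+a\subset C$ on the support. Define

$$D_n(x,z)=\int D(Ax+a,\,Az+a)\,\eta_n(A,a)\,dA\,da.\tag{12}$$

Affine maps preserve weighted means, so $D_n$ is a $W$-barycentric loss on $C_n$. Also $D_n\to D$ locally uniformly.

The function $D_n$ is smooth off the diagonal. To see this, work near a pair whose $k$-th coordinates differ. Replace the integration variables $a$ and the $k$-th column of $A$ by $x'=Ax+a$ and $z'=Az+a$. This substitution has Jacobian $|(x-z)_k|^d$, and its inverse depends smoothly on $(x,z)$. The integrand becomes $D(x',z')$ times a smooth function, with support in a compact set that can be chosen locally independent of $(x,z)$. We may therefore differentiate under the integral.

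It remains to treat the diagonal. For $v\ne0$, put $P^0(z,v)=-\nabla_2D_n(z+v,z)$. Let $Z\subset C_n$ be compact and $0<r<\operatorname{dist}(Z,\partial C_n)$. Stationarity for the inputs $z+v$ and $z+\kappa v$ gives

$$P^0(z,\kappa v)=\kappa P^0(z,v)\qquad(z\in Z,\ 0<|v|\le r).$$

The ratio $|P^0(z,v)|/|v|$ is bounded for $z\in Z$ and $|\kappa|r\le|v|\le r$. Since $|\kappa|<1$, the same bound holds for all $0<|v|\le r$. Hence $\nabla_2D_n$ extends continuously by zero to the diagonal. By the mean value theorem, the extension is the gradient there. So $D_n$ is regular.

**Case $W=W_{1/2}$.** Here $C=\mathbb R^d$. For even mollifiers $\eta_n$ on $\mathbb R^d$, put

$$\tilde D_n(x,z)=\iint D(x+a+c,\,z+c)\,\eta_n(a)\eta_n(c)\,da\,dc.$$

This is a convolution of $D$ with a smooth compactly supported function on $\mathbb R^{2d}$, so it is smooth. Apply the midpoint inequality to the inputs $x+a+c$ and $y-a+c$, with competitor $z+c$, and integrate. Since $\eta_n$ is even, $\tilde D_n$ satisfies the midpoint inequality. So does the regular loss $D_n(x,z)=\tilde D_n(x,z)-\tilde D_n(x,x)$, and $D_n\to D$ locally uniformly. ∎

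## C Proofs of Theorems 2 and 3 and Corollary 1

### C.1 Proof of Theorem 2

**Sufficiency.** Write $D=\lim D_{K_n}$ using Thm. 1. Under (a), each $K_n$ is quadratic by Lemma 1. The same holds under (b), since a seminorm on $\mathbb R$ is a multiple of $|v|$. For a quadratic kernel, (6) is affine in $x$, and integrating it from $z$ to $z'$ shows that $D_{K_n}$ has affine differences. Hence so does $D$, and Lemma 2 applies.

**Necessity.** There are three cases.

*$W$ does not cover $C$.* Then $C\ne\mathbb R^d$ and $c=b(W)/(1-b(W))>0$. Consider the open set

$$O=\{(x,z)\in C\times C:\ z+c(z-x)\notin\overline C\}.$$

It misses the diagonal. It is nonempty, as we see by fixing $x$ and taking $z$ near a boundary point. It contains no pair $(x_i,m)$, because the mean of the remaining inputs is $m+\frac{\beta_i}{1-\beta_i}(m-x_i)\in C$ and $\frac{\beta_i}{1-\beta_i}\ge c$.

Take a nonzero smooth $\chi\ge0$ with compact support in $O$. Then $|x-z|^2+\chi(x,z)$ is regular and strictly $W$-barycentric. Choose $z,z'$ with $\chi(\cdot,z)\not\equiv0$ and $\chi(\cdot,z')\equiv0$. A nonzero function with compact support in $C$ is not affine, so this loss does not have affine differences.

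In the other two cases $W$ covers $C$, and we use strictly convex kernels independent of $z$. If $D_K$ were Bregman, differentiating its affine differences in $z'$ would show that $P$ is affine near $v=0$. It suffices to violate this.

*$W$ is a schedule and $d\ge2$.* Take $K(v)=\frac12(\sum_iv_i^4)^{1/2}$. Its gradient is homogeneous of degree one and fixes the basis vectors $e_1$ and $e_2$, but $P(e_1+e_2)=(e_1+e_2)/\sqrt2$. So it is not affine near zero.

*$W$ is a lattice schedule and $d=1$.* With the log-odds in $h\mathbb Z$, take $K(v)=\int_0^vP$, where $P(0)=0$ and

$$P(v)=v\Big(1+\varepsilon\sin\frac{2\pi\log|v|}{h}\Big),\qquad 0<\varepsilon<\frac1{1+2\pi/h}.$$

Then $P$ is continuous, satisfies (9), and has positive derivative for $v\ne0$. Since $P(v)/v$ oscillates as $v\to0$, it is not affine near zero. ∎

### C.2 Proof of Theorem 3

**(a).** Let $D_n=D_{K_n}$ be the approximation (12), with $P_n=\nabla_vK_n$. The hypothesis gives

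$$\lim_{t\to0}t^{-2}D_n(z+tv,z)=\tfrac12\int g_{Az+a}(Av)\,\eta_n(A,a)\,dA\,da,$$

which is quadratic in $v$. On the other hand, along $t=\kappa^{2j}\to0$, equations (4) and (9) give

$$t^{-2}D_n(z+tv,z)=\int_0^1\langle P_n(z+(1-s)tv,\,sv),v\rangle\,ds\longrightarrow K_n(z,v).$$

So $K_n$ is quadratic, and we conclude as in App. C.1.

For (b) and (c), recall that convexity for one fixed weight in $(0,1)$ implies midpoint convexity [8], and hence convexity for a continuous function.

**(b).** Since $J(m)\ge0$, the function $F$ is convex. It is therefore differentiable on a dense set. Fix a point $z$ of differentiability and put $u=B_F(\cdot,z)-D(\cdot,z)$. For arbitrary inputs, (b) gives

$$\sum_i\beta_iu(x_i)=B_F(m,z)-\big(J(z)-J(m)\big)\le B_F(m,z),$$

and both sides vanish when $m=z$.

Given $x\in C$, the covering assumption provides inputs with $x_i=x$ and mean $z$. Replacing this one input by $x+\delta$ and subtracting gives

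$$\beta_i\big(u(x+\delta)-u(x)\big)\le B_F(z+\beta_i\delta,z)=o(|\delta|).$$

Thus the continuous function $u$ has nonpositive upper Dini derivative at every point and in every direction. It is nonincreasing in both directions along each segment, so $u\equiv u(z)=0$. Consequently $D(\cdot,z)-F$ is affine for a dense set of $z$, and by continuity for all $z$. Lemma 2 applies.

**(c).** Subtracting the identities for $z$ and $z'$ shows that $\Delta=D(\cdot,z')-D(\cdot,z)$ satisfies $\sum_i\beta_i\Delta(x_i)=\Delta(m)$. So $\Delta$ is both convex and concave, and Lemma 2 applies. ∎

### C.3 Proof of Corollary 1

Each section is open and convex in its affine hull, and is covered by $W$. Every finite subset of $C$ lies in a section, or in a polytope whose relative interior is a section. The barycentric inequality and the identity expressing affine differences each involve finitely many points, and each passes from the relative interior of a polytope to the polytope by continuity. Each therefore holds on $C$ if and only if it holds on all sections. The first claim now follows from Thm. 1, and the second from Thm. 2 and Lemma 2. ∎
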